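# When Do Debiased Subnetworks Exist? Sign Locking and a Sharp Threshold for Weight Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing by pruning presumes that a network trained on spuriously correlated data still contains an unbiased subnetwork. We determine exactly when this is true in the Gaussian model of spurious correlations. We first prove that regularized training *locks signs*: all paths from a given input to the output acquire the same sign, so every subnetwork is monotone. This holds for gradient flow on wide two-layer ReLU networks from random initialization. Under the exponential loss, it also holds at the optimum of every feedforward architecture. We then compute the worst-environment error of the best subnetwork and find a discontinuous phase transition. Suppose that $\delta N$ spurious features are mixed at random into $N$ inputs and carry a fraction $\rho$ of the training signal. Pruning can beat chance in all environments if $\rho<\pi\delta\cot(\pi\delta)$, and it cannot if the inequality is reversed. The same network contains an asymptotically optimal subnetwork at initialization, so it is training that destroys it. Finally, we show that pruning becomes optimal again once output weights may change sign.

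## 1. Introduction

A classifier tends to use any cue that predicts its training labels, including cues that fail after deployment. Suppose that most malignant lesions in a dataset were photographed with one camera and most benign lesions with another. A network can then classify by color cast. This cue lies in the same pixels as the lesion, so it cannot be cropped away.

One remedy is to prune the trained network. Zhang et al. [2] observed that biased networks contain less biased subnetworks. Park et al. [1] asked whether a severely biased network contains an *optimal* unbiased subnetwork, and proposed Debiased Contrastive Weight Pruning (DCWP) to search for one. Later methods extract such subnetworks without changing any weight [3, 4].

The evidence for existence is empirical. In the linear examples of [1, 2], the invariant feature has its own coordinate, so the desired subnetwork exists by construction. Strong lottery ticket theorems [5, 6] apply to random weights. Thus, *which classifiers remain reachable by pruning after training, when invariant and spurious features share the same inputs?*

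We show that the answer depends only on the signs that training leaves behind. All paths from a given input end up with the same sign (Theorems 1 and 2), and a mask cannot change a sign. This gives an exact formula for the error of the best subnetwork (Theorem 3). For randomly mixed features, the formula has a phase transition on the curve

$$\rho=\pi\delta\cot(\pi\delta),$$

where $\rho$ is the severity of the bias and $\delta$ is the relative dimension of the spurious features (Theorem 4). Beyond this curve, every mask has error at least $1/2$ in one common environment. No loss function or supply of bias-conflicting samples can then find a useful mask, because there is none. Negating some output weights removes the obstruction (Proposition 1).

## 2. Related works

**Spurious correlations.** Gaussian features with environment-dependent means are a standard model of shortcut learning [7, 8]. LaBonte and Muthukumar [9] prove that SGD prioritizes a shortcut in an XOR model. These results describe the learned predictor, whereas we bound all of its subnetworks.

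**Debiasing frameworks.** Modular Risk Minimization [2] prunes, rewinds and retrains on the biased data. DCWP [1] learns a mask from upweighted bias-conflicting samples and then fine-tunes. Its analysis compares upper bounds on training and test error, and does not lower-bound the error of the best mask. Nahon et al. [3] point out that existence at initialization does not imply existence after training. Last-layer retraining [10] is another way to reuse a biased network.

**Studying impacts of signs and regularization.** Signs are known to matter for lottery tickets [11, 12], and sign-flipping masks appear in [13]. Sign constraints are a classical way to build monotone networks [14]. Weight decay is known to align neurons [24, 25].

The closest results to Theorem 1 are those of Lyu et al. [15] and Zhang, Saxe and Latham [16]. They show that two-layer (leaky) ReLU networks behave linearly on symmetric data when initialized with vanishingly small or aligned weights. We use their odd–even decomposition, but start from random weights of fixed total norm. Our proof also uses a coupling in the style of [17] and a local gradient inequality in the style of [18].

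**Separability thresholds.** Our critical curve is the separability threshold of probit regression, with input coordinates playing the role of samples. Such thresholds were studied in [19–22], and we do not claim the curve as a new result about separability. Our contribution is that it governs pruning, together with the error on both sides of it.

## 3. Theoretical insights

### 3.1. Problem setup

An environment is a vector $\nu\in\mathbb R^N$. It generates

$$Y\sim\mathrm{Unif}\{\pm1\},\qquad X=Y\nu+\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\tag{1}$$

where $\Sigma\succ0$ and $\xi$ is independent of $Y$. Training uses one environment $\mu\ne0$. The test environments form a nonempty compact convex set $\mathcal E$. The main example is $\mathcal E=\{a+B\eta:\|\eta\|\le R\}$, where $a$ is the invariant pattern and the columns of $B$ are spurious patterns. With $\operatorname{sgn}0=0$, define

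$$\mathrm{err}_\nu(f)=\tfrac12\mathbb E[1-Y\operatorname{sgn}f(X)],\qquad \mathrm{Err}(f)=\sup_{\nu\in\mathcal E}\mathrm{err}_\nu(f).$$

A *network* is a directed acyclic graph with $N$ inputs, hidden units with activation $\sigma(t)=t_+$, and one linear output. Each edge has its own weight. We call the additive bias parameters *offsets*. A *subnetwork* is obtained by setting some weights to zero. The weight of an input–output path is the product of its edge weights.

**Definition.** A network is *locked to* $w\in\mathbb R^N$ if, for each $i$, every nonzero path weight from input $i$ has the sign of $w_i$. In particular, there is no such path when $w_i=0$.

### 3.2. Motivating example

Let $N=2$ and $\Sigma=I$. Take the invariant pattern $a=\alpha(1,-1)$ and the shortcut $b=\alpha(2,2)$, with $\alpha>0$. The classifier $x_1-x_2$ has error $\Phi(-\sqrt2\alpha)$ in every environment $a+\eta b$, where $\Phi$ is the standard normal distribution function.

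Train on $\mu=a+b=\alpha(3,1)$, and suppose the resulting network is locked to $\mu$. Then every subnetwork is nondecreasing in both inputs. In the bias-conflicting environment $a-b=\alpha(-1,-3)$, the positive class has the smaller mean in both inputs. Hence every subnetwork has error at least $1/2$ there, whatever the width and depth.

### 3.3. Training locks signs

Consider the network $f(x)=\sum_{j=1}^m\theta_j\sigma(W_j\cdot x)$. Initialize the $W_j$ uniformly on the sphere of radius $m^{-1/2}$, and set $\theta_j=s_jm^{-1/2}$ with uniform signs $s_j$, all independently. Train both layers by gradient flow on

$$J=\mathbb E\,\ell(Yf(X))+\frac\lambda2\sum_j\big(\theta_j^2+\|W_j\|^2\big),\qquad \ell(t)=\log(1+e^{-t}).\tag{2}$$

**Theorem 1.** (Sign locking under gradient flow) *Let $Y$ be uniform on $\{\pm1\}$. Suppose that $YX$ is independent of $Y$, has mean $\mu$, and has a continuous positive density bounded by $Ce^{-c\|x\|^2}$. Let $0<\lambda<\|\mu\|/4$, and let $w\neq0$ be the minimizer of $v\mapsto\mathbb E\,\ell(Yv\cdot X)+2\lambda\|v\|$.*

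*With probability tending to one as $m\to\infty$, the parameters converge exponentially fast to a network locked to $w$. In the limit, unit $j$ computes*

$$s_j\,\omega_j\,\sigma(s_j\,w\cdot x),\qquad 0\le\omega_j\le C'/m,\qquad \sum_{j:s_j=1}\omega_j=\sum_{j:s_j=-1}\omega_j=1.\tag{3}$$

*The constant $C'$ and the convergence rate do not depend on $m$. For model (1) with $\Sigma=I$, the vector $w$ is a positive multiple of $\mu$.*

The hypotheses cover model (1). They also cover the Boolean model of [1] after any linear mixing and the addition of Gaussian noise.

One might expect depth, skip connections or a well-chosen sparse structure to avoid sign locking. They do not.

**Theorem 2.** (Sign locking for every architecture) *Fix an architecture with unpenalized offsets. In model (1), consider any parameter sequence along which*

$$\mathbb E\,\ell(Yf(X))+\lambda\sum_{\text{edges }e}|W_e|^q,\qquad\lambda,q>0,\tag{4}$$

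*tends to its infimum. Its weights are bounded. Let $W$ be any accumulation point of the weights.*

*(a) If $\ell(t)=e^{-t}$, then $W$ is locked to some vector. If moreover $\Sigma$ is diagonal, then $W$ is locked to $\mu$, whatever the architecture.*

*(b) If $\ell$ is logistic, $\Sigma=I$, $q=2$, and the network is a multilayer perceptron of any depth and widths, then $W$ is locked to $\mu$.*

We use sequences because the optimal offsets may be infinite. The conclusion concerns only the weights, so it does not depend on the offsets. A pruned architecture is again an architecture, so part (a) also covers pruning followed by optimal retraining on the biased data.

### 3.4. The best subnetwork

Define the cone $K(w)=\{p\odot w:p\in[0,\infty)^N\}$ and its dual $K^*(w)=\{u:u_iw_i\ge0\text{ for all }i\}$. With $\|x\|_{\Sigma^{-1}}^2=x^\top\Sigma^{-1}x$, put

$$\gamma(w)=\min_{\nu\in\mathcal E,\ u\in K^*(w)}\|\nu+u\|_{\Sigma^{-1}},\qquad\gamma_{\rm opt}=\min_{\nu\in\mathcal E}\|\nu\|_{\Sigma^{-1}}.\tag{5}$$

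Let $\nu_{\rm opt}$ attain the second minimum. For $\Sigma=I$, we have $\gamma(w)=\min_{\nu\in\mathcal E}\|(\operatorname{sgn}(w)\odot\nu)_+\|$.

**Theorem 3.** (Exact error of the best subnetwork) *Consider model (1).*

*(a) There is one environment in $\mathcal E$ in which every subnetwork of every network locked to $w$ has error at least $\Phi(-\gamma(w))$.*

*(b) For the trained network of Theorem 1, the minimum of $\mathrm{Err}$ over subnetworks tends in probability to $\Phi(-\gamma(w))$ as $m\to\infty$.*

*(c) For the same network at initialization, this minimum tends in probability to $\Phi(-\gamma_{\rm opt})$, which is the optimum over all classifiers.*

*(d) We have $\gamma(w)=\gamma_{\rm opt}$ if and only if $\Sigma^{-1}\nu_{\rm opt}\in K(w)$.*

Part (a) also applies to stochastic masks, to positive rescalings of the weights, and to arbitrary changes of the offsets.

We now evaluate (5) for randomly mixed features. Let $\Sigma=I$, $a=\alpha g_0/\sqrt N$ and $B=[g_1,\dots,g_D]/\sqrt N$, where the $g_i$ are independent standard Gaussian vectors and $D/N\to\delta\in(0,1)$. Train on $\mu=a+B\eta_0$, where $\eta_0$ is deterministic and $\|\eta_0\|=\beta$. Here $\alpha,\beta>0$ are fixed, and the *severity* of the bias is

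$$\rho=\frac{\beta^2}{\alpha^2+\beta^2}.$$

Take $\mathcal E=\{a+B\eta:\|\eta\|\le R\}$. We allow $R=\infty$ in (5). The minima are still attained, so for each $N$ this describes all sufficiently large $R$.

Let $d=(\sqrt{1-\rho},\sqrt\rho,0)$. For $p\in\mathbb R^3$ at angle $\psi\in[0,\pi]$ from $-d$, set

$$\mathsf N(p)=\|p\|\sqrt{(\psi-\sin\psi\cos\psi)/\pi}.\tag{6}$$

**Theorem 4.** (Phase transition) *Let $\delta_c\in(0,1/2)$ be the solution of $\pi\delta_c\cot(\pi\delta_c)=\rho$. Let $N\to\infty$ with $\delta\ne\delta_c$.*

*(a) For every $R\in[0,\infty]$, in probability,*

$$\gamma(\mu)\to\kappa_R:=\inf_{r\ge0,\ t^2+r^2\le R^2}\big[\mathsf N(\alpha,t,r)-r\sqrt\delta\,\big]_+ .$$

*(b) If $\delta>\delta_c$, then for all sufficiently large $R$, we have $\gamma(\mu)=0$ with probability tending to one.*

*(c) If $\delta<\delta_c$, then, with $\psi_c=\pi\delta_c$,*

$$\kappa_\infty\ \ge\ \kappa_c:=\frac{\alpha\sqrt{1-\rho}\,\sin\psi_c}{\sqrt{\pi(\psi_c-\sin\psi_c\cos\psi_c)}}>0,$$

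*and $\kappa_\infty\to\kappa_c$ as $\delta\uparrow\delta_c$.*

*(d) For $R=\infty$, we have $\gamma_{\rm opt}\to\alpha\sqrt{1-\delta}$ in probability, and $\alpha\sqrt{1-\delta}>\kappa_\infty$.*

Thus, against unrestricted shortcuts, the error of the best subnetwork jumps from $\Phi(-\kappa_c)$ to $1/2$ at $\delta_c$. It is suboptimal on both sides. The optimal error $\Phi(-\alpha\sqrt{1-\delta})$ has no transition, and for fixed $\rho$ it can be arbitrarily small. All proofs are in the appendix.

## 4. Signed Weight Pruning

The obstruction lies in the signs, which suggests a small modification of pruning. We work with the trained network (3) and assume that $\mathcal E$ is known. Some such information is necessary, since the training distribution does not reveal how $\mu$ splits into invariant and spurious parts.

**Masks as fractional weights.** Keeping input $i$ in a fraction $p_i$ of the hidden units, measured by the masses $\omega_j$, multiplies its effective weight by $p_i$. We give matching masks to the units with $s_j=1$ and $s_j=-1$. The identity $\sigma(t)-\sigma(-t)=t$ then keeps the subnetwork nearly linear.

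**Unlocking the signs.** Negating the output weights of half of the mass lets us subtract one such linear function from another.

> **Algorithm 1.** Signed Weight Pruning
>
> 1. Write $\Sigma^{-1}\nu_{\rm opt}=c\,(p-p')\odot w$ with $c>0$ and $p,p'\in[0,1]^N$.
> 2. For each sign $s$, tile $[0,1]$ by intervals of lengths $\omega_j$, one for each unit with $s_j=s$. Let $\tau_j$ be the midpoint of the interval of unit $j$.
> 3. If $\tau_j<1/2$, keep the edge from input $i$ to unit $j$ exactly when $p_i>2\tau_j$.
> 4. If $\tau_j\ge1/2$, keep that edge exactly when $p'_i>2\tau_j-1$, and negate $\theta_j$.

**Proposition 1.** *Consider model (1) and the network (3). If $w$ has no zero coordinate, the output of Algorithm 1 has $\mathrm{Err}\to\Phi(-\gamma_{\rm opt})$ as $m\to\infty$. In contrast, if $w\cdot\nu=0$ for some $\nu\in\mathcal E$, then every retraining of the output layer alone has $\mathrm{Err}\ge1/2$.*

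## 5. Quantitative analyses

This section draws consequences in the setting of Theorem 4. It contains no experiments.

**Location of the threshold.** As $\beta/\alpha\to\infty$, we have $\delta_c\sim\sqrt3\,\alpha/(\pi\beta)$. Some values are given below.

| Spurious dimension $\delta$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.40 |
|---|---|---|---|---|---|
| Critical ratio $\beta/\alpha$ | 55.1 | 11.0 | 5.40 | 1.91 | 0.83 |

**Ablation.** For $\delta>\delta_c$ and large $R$, the limiting worst-environment errors are as follows.

| Procedure | Best error | Source |
|---|---|---|
| Prune at initialization | optimal | Theorem 3(c) |
| Train, then prune | $1/2$ | Theorems 3 and 4 |
| Prune, then retrain optimally on biased data | $\ge1/2$ | Theorems 2(a), 3(a) and 4 |
| Train, then retrain the last layer | $1/2$ | Proposition 1 |
| Train, then prune and flip output signs | optimal | Proposition 1 |

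**Does unbiased accuracy detect the failure?** The usual test set makes the shortcut independent of the label, which is the case $R=0$. There the full network (3) has limiting error $\Phi(-\alpha\sqrt{1-\rho})$. Its best subnetwork has limiting error $\Phi(-\kappa_0)<\Phi(-\alpha/\sqrt2)$ for every $\rho$, because $(\alpha,0,0)$ makes an obtuse angle with $-d$. Pruning therefore looks successful on this test however severe the bias is.

Now take $R=\beta$, so that test shortcuts are no stronger than the training shortcut. For each fixed $\delta$ and all $\rho$ close enough to $1$, we have $\gamma(\mu)=0$ with probability tending to one (Appendix A.4). A large gain in unbiased accuracy is thus compatible with the absence of any robust subnetwork.

**Dependency on training time.** Under Theorem 1, each subnetwork $f$ at a large time $t$ is within $Ce^{-ct}\|x\|$ of the corresponding subnetwork of the limit. In the environment of Theorem 3(a), it therefore satisfies

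$$\mathbb P\big(Yf(X)\le Ce^{-ct}\|X\|\big)\ge\Phi(-\gamma(w)).$$

A mask can beat our bound at finite time only through exponentially small margins.

## 6. Conclusion

In the Gaussian model, the wide trained network contains an asymptotically optimal unbiased subnetwork exactly when the optimal classifier agrees in sign with the biased one. Under random mixing and unrestricted shortcuts this fails, and beyond an explicit threshold no subnetwork beats chance. These results concern binary labels, population losses, positive regularization and networks without weight sharing. They are consistent with the weaker hypothesis of [2] that some subnetwork improves on the full network.

# Appendix: Proofs

We prove the four theorems in order. Proposition 1 is proved together with Theorem 3. We write $\hat z=z/\|z\|$.

## A.1. Proof of Theorem 1

Constants $c,C>0$ depend only on the data distribution and $\lambda$. Put $V=YX$ and $L(v)=\mathbb E\,\ell(v\cdot V)$. The function $L$ is strongly convex on bounded sets, so $w$ is unique. Since $\|\nabla L(0)\|=\|\mu\|/2>2\lambda$, we have $w\ne0$. Let $J^*=L(w)+2\lambda\|w\|$.

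The density of $V$ is dominated by a radial Gaussian function. Hence, for unit vectors $u,z$,

$$\mathbb E\big[(1+\|V\|^2)\,\mathbf 1\{\operatorname{sgn}(u\cdot V)\ne\operatorname{sgn}(z\cdot V)\}\big]\le C\|u-z\|.\tag{7}$$

**Step 1: the dynamics.** By (7), $\nabla J$ is locally Lipschitz wherever all $W_j\ne0$. Homogeneity of $\sigma$ gives

$$\tfrac{d}{dt}\big(\theta_j^2-\|W_j\|^2\big)=-2\lambda\big(\theta_j^2-\|W_j\|^2\big),$$

so $|\theta_j|=\|W_j\|$ throughout. Since $|\ell'|\le1$, we get $\|\dot W_j\|\le C\|W_j\|$, and therefore

$$e^{-Ct}\le\sqrt m\,\|W_j(t)\|\le e^{Ct}.\tag{8}$$

Thus the flow exists for all time, and $\theta_j=s_j\|W_j\|$.

Set $z_j=s_jW_j$ and $k_s(z,x)=\frac12(z\cdot x+s|z\cdot x|)$. Then

$$f(x)=\sum_j\|z_j\|^2k_{s_j}(\hat z_j,x)=v\cdot x+\chi(x),$$

$$v=\tfrac12\sum_j\|z_j\|z_j,\qquad\chi(x)=\tfrac12\sum_js_j\|z_j\|\,|z_j\cdot x|.$$

Since $\chi$ is even, the loss equals

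$$\mathcal L(f)=\tfrac12\mathbb E\big[\ell(v\cdot V+\chi(V))+\ell(v\cdot V-\chi(V))\big].$$

Let $M_s=\sum_{j:s_j=s}\|z_j\|^2$ and $M=M_++M_-$. Then $J=\mathcal L(f)+\lambda M$. Since $J$ decreases and $J(0)\le C$, we have $M\le C$ at all times.

With $q_\pm=-\ell'(v\cdot V\pm\chi(V))$, define

$$g=\tfrac14\mathbb E[(q_++q_-)V],\qquad h(z)=\tfrac14\mathbb E[(q_+-q_-)|z\cdot V|],$$

$$F_s(z)=\lambda\|z\|-g\cdot z-s\,h(z).$$

The derivative of $\mathcal L$ at $f$ in the direction $k_s(z,\cdot)$ is $-g\cdot z-s\,h(z)$. Consequently,

$$\dot z_j=-\|z_j\|\nabla F_{s_j}(z_j),\qquad\dot J\le-\mathcal G,\qquad\mathcal G:=\sum_j\|\dot z_j\|^2.\tag{9}$$

The functions $F_s$ and $h$ are positively homogeneous. In particular, $F_s(z)=\nabla F_s(z)\cdot z$.

**Step 2: quadratic growth.** Write

$$\Delta:=J-J^*=[\mathcal L(f)-L(v)]+[L(v)+2\lambda\|v\|-J^*]+\lambda[M-2\|v\|].\tag{10}$$

The first bracket is at least $c\int_{\|x\|\le1}\chi^2$, because $\ell$ is convex and strongly convex on bounded intervals. The second is at least $c\|v-w\|^2$. The third is nonnegative by the triangle inequality.

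By rotation invariance, $\int_{\|x\|\le1}\chi$ is a fixed positive multiple of $M_+-M_-$. Together, these facts give

$$\big|M_s-\|w\|\big|\le C\sqrt\Delta.\tag{11}$$

Moreover, $\chi$ is $C$-Lipschitz and has $L^2$ norm at most $C\sqrt\Delta$ on the unit ball. Hence $\epsilon_\chi:=\sup_{\|x\|=1}|\chi(x)|$ tends to zero with $\Delta$, uniformly in $m$.

**Step 3: local convergence.** Let $u,z$ be unit vectors. Then

$$h(u)-\nabla h(z)\cdot u=\tfrac14\mathbb E\big[(q_+-q_-)\big(|u\cdot V|-\operatorname{sgn}(z\cdot V)\,u\cdot V\big)\big].$$

The integrand vanishes unless $u\cdot V$ and $z\cdot V$ have different signs. In that case $|u\cdot V|\le\|u-z\|\|V\|$. Also $|q_+-q_-|\le\epsilon_\chi\|V\|$. By (7), the display is at most $C\epsilon_\chi\|u-z\|^2$ in absolute value.

Since $1-u\cdot z=\|u-z\|^2/2$, there is an $\epsilon>0$, independent of $m$, with the following property. Whenever $\Delta\le\epsilon$, we have $M_s\ge\|w\|/2$ and

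$$F_s(u)\ge F_s(z)+\nabla F_s(z)\cdot(u-z)+\tfrac\lambda4\|u-z\|^2.\tag{12}$$

Assume that $\Delta\le\epsilon$ at a time $T$, and hence at all later times. Let $\bar F_s$ be the average of $F_s(\hat z_j)$ over the units with $s_j=s$, with weights $\|z_j\|^2/M_s$. Cauchy–Schwarz gives $|\bar F_s|\le\sqrt{\mathcal G/M_s}$.

The right side of (12) is at least $F_s(z)-\|\nabla F_s(z)\|^2/\lambda$. It is also at least $-\|\nabla F_s(z)\|$. Averaging both bounds over $z=\hat z_j$ gives, for every unit $u$,

$$F_s(u)\ge\bar F_s-C\mathcal G,\qquad F_s(u)\ge-C\sqrt{\mathcal G}.\tag{13}$$

Now $w\cdot x=\|w\|\big(k_+(\hat w,x)+k_-(\hat w,x)\big)$. Convexity of $\mathcal L$, followed by (11) and (13), yields

$$\Delta\le\sum_s\big(M_s\bar F_s-\|w\|F_s(\hat w)\big)\le\sum_s(M_s-\|w\|)\bar F_s+C\mathcal G\le C\sqrt{\Delta\mathcal G}+C\mathcal G.$$

Thus $\Delta\le C\mathcal G$. By (9), $\Delta$ decays exponentially, and $-\frac d{dt}\sqrt\Delta\ge c\sqrt{\mathcal G}$ while $\Delta>0$. Therefore

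$$\int_t^\infty\sqrt{\mathcal G}\le Ce^{-c(t-T)}\qquad(t\ge T).\tag{14}$$

So the parameters converge exponentially fast in Euclidean norm.

At the limit, $\Delta=0$. By (10) and (11), $v=w$, $M=2\|v\|$ and $M_\pm=\|w\|$. Equality in the triangle inequality makes every $z_j$ a nonnegative multiple of $w$. The path weights through unit $j$ are the entries of $\|z_j\|z_j$, so the network is locked to $w$. Unit $j$ has the form (3) with $\omega_j=\|z_j\|^2/\|w\|$.

Finally, (13) gives $\frac d{dt}\log\|z_j\|=-F_{s_j}(\hat z_j)\le C\sqrt{\mathcal G}$. Together with (8) and (14), this gives $\omega_j\le Ce^{CT}/m$.

It remains to find a time $T$, independent of $m$, at which $\Delta\le\epsilon$ with probability tending to one.

**Step 4: a linear reference flow.** Starting from $\bar z_j(0)=z_j(0)$, let

$$\dot{\bar z}_j=\|\bar z_j\|\bar g-\lambda\bar z_j,\qquad\bar g=-\tfrac12\nabla L(\bar v),\qquad\bar v=\tfrac12\sum_j\|\bar z_j\|\bar z_j.$$

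The bounds (8) also hold for $\bar z_j$. The vectors $y_j=(\|\bar z_j\|,\bar z_j)$ satisfy $\dot y_j=Ay_j$, where

$$A=\begin{pmatrix}-\lambda&\bar g^\top\\ \bar g&-\lambda I\end{pmatrix}.$$

Thus $\Gamma=\sum_jy_jy_j^\top$ solves $\dot\Gamma=A\Gamma+\Gamma A$. This equation is autonomous and independent of $m$, since $\bar v$ is half the lower-left block of $\Gamma$. The function $\bar J=L(\bar v)+\frac\lambda2\operatorname{tr}\Gamma$ satisfies $\dot{\bar J}=-\operatorname{tr}(A\Gamma A)$. By the law of large numbers, $\Gamma(0)\to\Gamma_0=\operatorname{diag}(1,I/N)$.

Consider the solution started at $\Gamma_0$. It has the form $\Psi\Gamma_0\Psi^\top$, where $\dot\Psi=A\Psi$ and $\Psi(0)=I$. It is therefore positive semidefinite, and it is bounded because $\bar J$ decreases. By LaSalle's principle, every limit point satisfies $A\Gamma=0$.

We claim that some limit point is nonzero. Otherwise $\Psi\to0$, so every solution of $\dot y=A(t)y$ tends to zero. Also $A(t)\to A_0$, the matrix with $\bar g=\mu/4$. Its eigenvalues lie in $\{-\lambda,\ -\lambda\pm\|\mu\|/4\}$, so it is invertible, and its top eigenvalue is positive. For all large $t$,

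$$\tfrac d{dt}\,y^\top A_0y=2y^\top A_0A(t)y\ge0.$$

A solution that equals a top eigenvector of $A_0$ at a large time therefore cannot tend to zero. This proves the claim.

At a nonzero limit point, $A$ is singular, so $\|\bar g\|=\lambda$. Then $\Gamma$ is a positive multiple of $yy^\top$ with $y=(1,\bar g/\lambda)$. It follows that $\nabla L(\bar v)=-2\lambda\bar v/\|\bar v\|$ and $\operatorname{tr}\Gamma=4\|\bar v\|$. Hence $\bar v=w$ and $\bar J=J^*$ there.

We may therefore fix $T$ such that $\bar J(T)<J^*+\epsilon/2$ for this solution. By continuous dependence on initial data, the same inequality holds for the width-$m$ reference flow with probability tending to one.

**Step 5: coupling.** The vectors $z_j(0)$, and hence the whole reference flow, are independent of the signs $s_j$. Define $\bar\chi$ like $\chi$, with $\bar z_j$ in place of $z_j$. Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $V$. Averaging over the signs gives

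$$\mathbb E\|\bar\chi\|_2^2\le C\,\mathbb E\sum_j\|\bar z_j\|^4\le Ce^{CT}/m\qquad(t\le T).$$

Let $\zeta^2=\sum_j\|z_j-\bar z_j\|^2$. Both flows have bounded total squared norm, so Cauchy–Schwarz gives $\|v-\bar v\|+\|\chi-\bar\chi\|_2\le C\zeta$. Since $\ell'$ is Lipschitz,

$$\|g-\bar g\|+\sup_{z\ne0}\|\nabla h(z)\|\le C(\zeta+\|\bar\chi\|_2).$$

Subtracting the two flows gives

$$\dot z_j-\dot{\bar z}_j=(\|z_j\|-\|\bar z_j\|)\bar g-\lambda(z_j-\bar z_j)+\|z_j\|\big(g-\bar g+s_j\nabla h(z_j)\big).$$

Hence $\dot\zeta\le C(\zeta+\|\bar\chi\|_2)$ almost everywhere, and Grönwall's inequality gives $\mathbb E\,\zeta(T)=O(m^{-1/2})$. Since $|J-\bar J|\le C(\zeta+\|\bar\chi\|_2)$, we obtain $\Delta(T)\le\epsilon$ with probability tending to one.

For the last assertion of the theorem, let $V\sim\mathcal N(\mu,I)$. At fixed $\|v\|$, the loss $L(v)$ is strictly decreasing in $v\cdot\mu$. So $w$ is a positive multiple of $\mu$. ∎

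## A.2. Proof of Theorem 2

Let $P_i^+$ and $P_i^-$ be the total absolute weights of the positive and negative paths from input $i$. Put

$$P_i=P_i^++P_i^-,\qquad\mathcal P(W)=\prod_i[-P_i^-,P_i^+].$$

**Lemma 1.** *(i) For any offsets and any $x,u$, there is $p\in\mathcal P(W)$ with $f(x+u)-f(x)=p\cdot u$.*

*(ii) For either loss in Theorem 2, the offsets can be chosen so that the loss of $f$ is arbitrarily close to that of the linear function $(P^+-P^-)\cdot x$.*

*Proof.* (i) The increment of each hidden unit equals the increment of its pre-activation times a number in $[0,1]$. Expanding along paths multiplies each path weight by a number in $[0,1]$.

(ii) Choose the offsets in topological order so that, at $x=0$, all hidden pre-activations equal $n$ and the output is zero. Then $f(x)=(P^+-P^-)\cdot x$ for $\|x\|\le cn$. By (i), $|f(x)|\le\|P\|\|x\|$ everywhere. Let $n\to\infty$ and use dominated convergence. ∎

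Let $\Omega(W)$ be the penalty in (4), and let $J_{\inf}$ be the infimum of (4). The penalty makes the weights of a minimizing sequence bounded. In each part we construct a continuous function $H(W)$ that bounds (4) from below for all offsets. Every accumulation point then satisfies $H(W)\le J_{\inf}$.

**Part (a).** Let $v$ minimize $Q(v)=\frac12v^\top\Sigma v-v\cdot\mu$ over $\mathcal P(W)$, and put $u=\mu-\Sigma v$. Optimality gives $p\cdot u\le v\cdot u$ for all $p\in\mathcal P(W)$. By Lemma 1(i),

$$f(u+\xi)-f(-u+\xi)\le2v\cdot u.\tag{15}$$

A Gaussian change of measure and Jensen's inequality give

$$\mathbb E\,e^{-f(\mu+\xi)}=\mathbb E\,e^{-f(u+\xi)+v\cdot\xi-v^\top\Sigma v/2}\ge e^{-\mathbb Ef(u+\xi)-v^\top\Sigma v/2}.$$

In the same way, $\mathbb E\,e^{f(-\mu+\xi)}\ge e^{\mathbb Ef(-u+\xi)-v^\top\Sigma v/2}$. By the AM–GM inequality and (15),

$$\mathbb E\,e^{-Yf(X)}\ge e^{-v\cdot u-v^\top\Sigma v/2}=e^{Q(v)}.$$

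The right side is the loss of the linear function $v\cdot x$. Set $H(W)=e^{Q(v)}+\Omega(W)$. This is continuous because the box $\mathcal P(W)$ varies continuously with $W$.

Define $W'$ on the same graph in two steps. First replace every weight by its absolute value. Then multiply the edges leaving input $i$ by $v_i/P_i\in[-1,1]$, or by zero if $P_i=0$. The path weights of $W'$ from input $i$ sum to $v_i$. By Lemma 1(ii),

$$J_{\inf}\le e^{Q(v)}+\Omega(W')\le H(W).$$

The second inequality is strict if $|v_i|<P_i$ for some $i$. At an accumulation point we therefore have $|v_i|=P_i^++P_i^-$ for all $i$. Since $-P_i^-\le v_i\le P_i^+$, the weights are locked to $v$.

If $\Sigma$ is diagonal, $v_i$ is the projection of $\mu_i/\Sigma_{ii}$ onto an interval containing zero. So $v_i$ vanishes or has the sign of $\mu_i$, and $W$ is locked to $\mu$.

**Part (b).** Let $r_0=\max_{p\in\mathcal P(W)}p\cdot\hat\mu$ and $r=\min(r_0,2\|\mu\|)$. Write $t=\hat\mu\cdot X$, and let $S$ be the logistic sigmoid. Then $\mathbb P(Y=1\mid X)=S(2\|\mu\|t)$. The function $\varphi(t)=S(2\|\mu\|t)-S(rt)$ is odd, and it is nonnegative for $t>0$.

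The law of $X$ is invariant under the reflection $X\mapsto X-2t\hat\mu$. By convexity of the loss,

$$\begin{aligned}\mathbb E\,\ell(Yf(X))-L(r\hat\mu)&\ge-\mathbb E\big[\varphi(t)(f(X)-rt)\big]\\&=-\mathbb E\big[\mathbf 1_{t>0}\,\varphi(t)\big(f(X)-f(X-2t\hat\mu)-2rt\big)\big]\ge0.\end{aligned}$$

For the last inequality, either $r=2\|\mu\|$ and $\varphi=0$, or $r=r_0$ and Lemma 1(i) applies. Set $H(W)=L(r\hat\mu)+\Omega(W)$.

Let the layer matrices be $W^{(1)},\dots,W^{(k)}$. Then

$$r\le r_0\le\sum_i|\hat\mu_i|P_i\le\|P\|\le\prod_l\|W^{(l)}\|_F\le\Big(\frac{\Omega(W)}{\lambda k}\Big)^{k/2}.\tag{16}$$

A chain with one unit per hidden layer has path weights $r\hat\mu$ at penalty $\lambda kr^{2/k}$. By Lemma 1(ii), $J_{\inf}\le L(r\hat\mu)+\lambda kr^{2/k}$. So (16) is a chain of equalities at an accumulation point.

The second equality excludes paths of the wrong sign where $\mu_i\ne0$. The third forces $P_i=0$ where $\mu_i=0$. ∎

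## A.3. Proofs of Theorem 3 and Proposition 1

**Part (a).** A subnetwork $f$ of a locked network is locked. By Lemma 1(i), $f(x+u)\ge f(x)$ for all $u\in K^*(w)$. We also have

$$\mathrm{err}_\nu(f)=\tfrac12-\tfrac14\mathbb E\big[\operatorname{sgn}f(\nu+\xi)-\operatorname{sgn}f(-\nu+\xi)\big].$$

Hence $\mathrm{err}_\nu(f)\ge\mathrm{err}_{\nu+u}(f)$. The latter is at least the Bayes error $\Phi(-\|\nu+u\|_{\Sigma^{-1}})$. The set $\mathcal E+K^*(w)$ is closed and convex, so we may choose $(\nu,u)$ attaining (5).

**Part (b).** If $\gamma(w)=0$, use the empty subnetwork. Otherwise let $\bar\nu$ be the point of $\mathcal E+K^*(w)$ with least $\Sigma^{-1}$-norm, and put $v=\Sigma^{-1}\bar\nu$. The projection inequality gives

$$v\cdot(\nu+u)\ge\gamma(w)^2=v^\top\Sigma v\qquad\text{for all }\nu\in\mathcal E,\ u\in K^*(w).$$

Scaling $u$ shows that $v\in K(w)$. Taking $u=0$ shows that the linear classifier $v\cdot x$ has $\mathrm{Err}\le\Phi(-\gamma(w))$.

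Rescale $v$ so that $v=p\odot w$ with $p\in[0,1]^N$, and put $w^\tau=w\odot\mathbf 1\{p>\tau\}$. Then

$$v\cdot x=\sum_{s=\pm1}\int_0^1s\,\sigma(s\,w^\tau\cdot x)\,d\tau.\tag{17}$$

Take the midpoints $\tau_j$ from Algorithm 1, and give unit $j$ the input mask $\mathbf 1\{p>\tau_j\}$. By (3), the resulting subnetwork $f_m$ is the midpoint approximation of (17). Each integrand is a step function with at most $N$ jumps, and each interval has length at most $C'/m$. Thus $|f_m(x)-v\cdot x|\le\epsilon_m\|x\|$ with $\epsilon_m=O(1/m)$. It follows that

$$\mathrm{Err}(f_m)\le\Phi(-\gamma(w))+\sup_{\nu\in\mathcal E}\mathbb P\big(|v\cdot X|\le\epsilon_m\|X\|\big).\tag{18}$$

The last term tends to zero, since $v\ne0$ and $\mathcal E$ is compact.

**Part (c).** The Bayes error at $\nu_{\rm opt}$ shows that every classifier has $\mathrm{Err}\ge\Phi(-\gamma_{\rm opt})$. If $\gamma_{\rm opt}=0$, the empty subnetwork attains this value. Otherwise the projection inequality shows that $v=\Sigma^{-1}\nu_{\rm opt}$ attains it.

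At initialization, keep the units with $z_j\cdot v>0$. This subnetwork is the average of the independent functions $\mathbf 1\{\hat z_j\cdot v>0\}\,k_{s_j}(\hat z_j,x)$. Their mean is $c\,v\cdot x$ with $c>0$. They are 1-Lipschitz and positively homogeneous, so the average converges in probability, uniformly on the unit sphere. Conclude as in (18).

**Part (d).** If $\gamma(w)=\gamma_{\rm opt}$, then $\bar\nu=\nu_{\rm opt}$ by uniqueness of the projection. The argument in (b) gives $\Sigma^{-1}\nu_{\rm opt}\in K(w)$.

Conversely, suppose that $v=\Sigma^{-1}\nu_{\rm opt}\in K(w)$. Then $v\cdot(\nu+u)\ge\gamma_{\rm opt}^2=v^\top\Sigma v$ for all $\nu\in\mathcal E$ and $u\in K^*(w)$. Cauchy–Schwarz gives $\gamma(w)\ge\gamma_{\rm opt}$, and the reverse inequality is immediate. ∎

**Proof of Proposition 1.** Algorithm 1 is the midpoint approximation of two copies of (17), each compressed to half of $[0,1]$. The first copy uses $p$, and the second uses $p'$ with the opposite sign. Each integrand has at most $2N+1$ jumps. The output is therefore

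$$\tfrac12\big((p-p')\odot w\big)\cdot x+O(\|x\|/m),$$

and we conclude as in (18). If $\nu_{\rm opt}=0$, take $p=p'=0$.

For the second claim, every hidden unit in (3) is a function of $w\cdot X$. This variable is independent of $Y$ when $w\cdot\nu=0$. ∎

## A.4. Proof of Theorem 4

We use the following case of the convex Gaussian min–max theorem [23]. Let the matrix $G$ and the vectors $g,h$ have independent standard Gaussian entries. Let $S_1,S_2$ be compact sets, and let $b$ be a fixed vector. Define

$$\mathsf P=\min_{\eta\in S_1}\max_{u\in S_2}\ u\cdot(b+G\eta),\qquad\mathsf A=\min_{\eta\in S_1}\max_{u\in S_2}\ u\cdot(b+\|\eta\|g)+\|u\|\,h\cdot\eta.$$

Then $\mathbb P(\mathsf P<c)\le2\,\mathbb P(\mathsf A\le c)$ for every $c$. If both sets are convex, then also $\mathbb P(\mathsf P>c)\le2\,\mathbb P(\mathsf A\ge c)$.

**Step 1: the function $\mathsf N$.** Let $Z$ be a standard Gaussian vector in $\mathbb R^3$ conditioned on $d\cdot Z>0$. The region where both $d\cdot Z$ and $p\cdot Z$ are positive is a wedge of angle $\psi$. Polar coordinates give

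$$\mathbb E(p\cdot Z)_+^2=\frac{2\|p\|^2}\pi\int_0^\psi\sin^2\vartheta\,d\vartheta=\mathsf N(p)^2.$$

Thus $\mathsf N$ is convex, positively homogeneous and 1-Lipschitz. Differentiating (6) for $0<\psi<\pi$ gives

$$\nabla\mathsf N(p)=\frac{\psi\,p+\|p\|\sin\psi\ d}{\pi\,\mathsf N(p)}.\tag{19}$$

The function $\psi\cot\psi$ decreases from $1$ to $0$ on $(0,\pi/2)$, so $\psi_c$ is well defined. Set

$$p_*=(0,t_*,r_*),\qquad t_*=-\frac{\cos\psi_c}{\sqrt\rho},\qquad r_*=\sqrt{1-\frac{\sin\psi_c\cos\psi_c}{\psi_c}}.$$

Since $\rho=\psi_c\cot\psi_c$, this is a unit vector at angle $\psi_c$ from $-d$. Substituting into (6) and (19) gives

$$\mathsf N(p_*)=r_*\sqrt{\delta_c},\qquad\nabla\mathsf N(p_*)=\big(\kappa_c/\alpha,\ 0,\ \sqrt{\delta_c}\big).\tag{20}$$

By convexity and homogeneity, for all $(\tau,t,r)$,

$$\mathsf N(\tau,t,r)\ge\tau\kappa_c/\alpha+r\sqrt{\delta_c}.\tag{21}$$

Write $F(\tau,t,r)=\mathsf N(\tau,t,r)-r\sqrt\delta$.

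If $\delta>\delta_c$, then for large $k$,

$$F(\alpha,kt_*,kr_*)\le\alpha+kr_*(\sqrt{\delta_c}-\sqrt\delta)<0.\tag{22}$$

If $\delta<\delta_c$, then (21) gives $\kappa_\infty\ge\kappa_c$. Conversely, for every $k>0$,

$$\limsup_{\delta\uparrow\delta_c}\kappa_\infty\le\mathsf N\big((\alpha,0,0)+kp_*\big)-k\,\mathsf N(p_*).$$

By (20), the right side tends to $\kappa_c$ as $k\to\infty$. This proves (c).

For $\delta<\delta_c$ we also need a growth bound. By (21), $F(0,t,r)>0$ when $r>0$. The same holds when $r=0$ and $t\ne0$, since $(0,t,0)$ is not parallel to $d$. By compactness and homogeneity,

$$F(\alpha,t,r)\ge c\,\|(t,r)\|-\alpha\qquad(r\ge0).\tag{23}$$

**Step 2: the limit.** By rotation invariance, assume that $\eta_0=(\beta,0,\dots,0)$. Put $\varepsilon=\operatorname{sgn}(\alpha g_0+\beta g_1)$ and $G=\operatorname{diag}(\varepsilon)[g_2,\dots,g_D]$. The matrix $G$ is standard Gaussian and independent of $(g_0,g_1)$. Define

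$$b_{\tau,t}=\varepsilon\odot(\tau g_0+tg_1),\qquad\Lambda(\tau,t,\eta)=N^{-1/2}\,\|(b_{\tau,t}+G\eta)_+\|.$$

Then $\gamma(\mu)$ is the minimum of $\Lambda(\alpha,t,\eta)$ over $t^2+\|\eta\|^2\le R^2$.

Fix $(\tau,t,r)$ with $r\ge0$, and condition on $(g_0,g_1)$. Take $S_2=\{u\ge0:\|u\|\le1\}$, so that $\max_{u\in S_2}u\cdot y=\|y_+\|$. When $S_1$ is the sphere of radius $r$,

$$\mathsf A=\big[\|(b_{\tau,t}+rg)_+\|-r\|h\|\big]_+.$$

When $S_1$ is the ball of radius $r$, the value $\mathsf A$ is no larger.

The $N$ coordinate triples of $(\varepsilon\odot g_0,\ \varepsilon\odot g_1,\ g)$ are independent copies of $Z$. So the expression in brackets, divided by $\sqrt N$, tends to $F(\tau,t,r)$ in probability. The min–max theorem now gives

$$\min_{\|\eta\|=r}\Lambda\ge F_+-o_{\mathbb P}(1),\qquad\min_{\|\eta\|\le r}\Lambda\le F_++o_{\mathbb P}(1).\tag{24}$$

If $F(\tau,t,r)<0$, then $\mathbb P(\mathsf A>0)\to0$. Letting $c\downarrow0$ in the convex case shows that $\min_{\|\eta\|\le r}\Lambda=0$ with probability tending to one. With (22), this proves (b), and also (a) for $R=\infty$ and $\delta>\delta_c$.

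The second inequality in (24) gives the upper bound in (a).

For the lower bound, the matrix $[g_0,\dots,g_D]/\sqrt N$ has operator norm at most $3$ with probability tending to one. On this event, $(\tau,t,r)\mapsto\min_{\|\eta\|=r}\Lambda$ is 3-Lipschitz. It is also positively homogeneous. Applying (24) on finite nets of the unit half-sphere $\{r\ge0\}$ therefore gives, uniformly in $(\tau,t,\eta)$,

$$\Lambda(\tau,t,\eta)\ge F(\tau,t,\|\eta\|)_+-o_{\mathbb P}(1)\,\|(\tau,t,\eta)\|.$$

This proves (a) for finite $R$. For $R=\infty$ and $\delta<\delta_c$, this inequality and (23) confine the minimizer to a fixed ball with probability tending to one. So (a) follows in that case too.

**Step 3: comparison with the optimum.** For $R=\infty$, $\gamma_{\rm opt}$ is the distance from $a$ to the column span of $B$. Hence $N\gamma_{\rm opt}^2/\alpha^2$ is chi-squared with $N-D$ degrees of freedom, and $\gamma_{\rm opt}\to\alpha\sqrt{1-\delta}$.

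Take $p=(\alpha,0,r)$ with $r=\alpha\sqrt{\delta/(1-\delta)}$. This vector is not parallel to $d$, so $\mathsf N(p)<\|p\|$. Therefore

$$F(p)<\|p\|-r\sqrt\delta=\alpha\sqrt{1-\delta},$$

which proves (d). ∎

**The case $R=\beta$ in Section 5.** By scaling, take $\beta=1$. As $\rho\to1$, we have $\alpha\to0$ and $d\to(0,1,0)$. Hence

$$F(\alpha,-\cos\psi,\sin\psi)\to\sqrt{(\psi-\sin\psi\cos\psi)/\pi}-\sqrt\delta\,\sin\psi.$$

The first term is $O(\psi^{3/2})$, so the limit is negative for small $\psi>0$. For all $\rho$ close enough to $1$, Step 2 then gives $\gamma(\mu)=0$ with probability tending to one.

## References

[1] G. Y. Park, S. Lee, S. W. Lee, J. C. Ye. Training debiased subnetworks with contrastive weight pruning. CVPR, 2023. arXiv:2210.05247.

[2] D. Zhang, K. Ahuja, Y. Xu, Y. Wang, A. Courville. Can subnetwork structure be the key to out-of-distribution generalization? ICML, 2021.

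[3] R. Nahon, I. L. De Moura Matos, V.-T. Nguyen, E. Tartaglione. Debiasing surgeon: fantastic weights and how to find them. ECCV, 2024.

[4] I. L. De Moura Matos, A. D. Sad Saoud, E. Iakovleva, V. P. Pastore, E. Tartaglione. Bias in, bias out? Finding unbiased subnetworks in vanilla models. CVPR, 2026.

[5] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.

[6] A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos. Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. NeurIPS, 2020.

[7] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

[8] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.

[9] T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

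[10] P. Kirichenko, P. Izmailov, A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. ICLR, 2023.

[11] H. Zhou, J. Lan, R. Liu, J. Yosinski. Deconstructing lottery tickets: zeros, signs, and the supermask. NeurIPS, 2019.

[12] A. Gadhikar, R. Burkholz. Masks, signs, and learning rate rewinding. ICLR, 2024.

[13] N. Koster, O. Grothe, A. Rettinger. Signing the supermask: keep, hide, invert. ICLR, 2022.

[14] J. Sill. Monotonic networks. NIPS, 1997.

[15] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. NeurIPS, 2021.

[16] Y. Zhang, A. Saxe, P. E. Latham. When are bias-free ReLU networks effectively linear networks? TMLR, 2025.

[17] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[18] L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Mathematical Programming, 2022.

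[19] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers, 1965.

[20] E. J. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Annals of Statistics 48(1), 2020.

[21] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.

[22] G. Györgyi, N. Tishby. Statistical theory of learning a rule. In *Neural Networks and Spin Glasses*, 1990.

[23] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

[24] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. ICLR, 2023.

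[25] C. Xu, P. Lin, Z. Zhou, Z.-Q. J. Xu. Weight decay and neuron condensation: a three-stage analysis of two-layer ReLU networks. arXiv:2610.04533, 2026.
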